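\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dLC}{\mathsf d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\KL}{KL}

\title{Global asymptotic equivalence for diffusions\\ observed at low frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reflected diffusion in a bounded domain of $\R^d$ is observed at times
$0,\Delta,\dots,n\Delta$, with $\Delta>0$ fixed. Its coefficients are unknown and have
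H\"older smoothness $\beta-1$, and the process need not be reversible. We construct a
Gaussian white noise model from the LAN norm of this experiment, and prove that the two
are globally asymptotically equivalent in Le Cam's sense if and only if $\beta>d/2$. In
that case their Le Cam distance is $n^{-(2\beta-d)/(4\beta+2d)+o(1)}$. The proof combines
an exact variance stabilising transformation for Markov chains, a multiscale Lindeberg
argument for Bayes risks, and the mixed smoothness of heat kernels.
\end{abstract}

\section{Introduction}

Let $(X_t:t\ge0)$ solve the stochastic differential equation
\[
dX_t=b(X_t)\,dt+\sqrt2\,dW_t
\]
in a bounded domain $\cO\subset\R^d$, with reflection at the boundary. Suppose that the
drift $b$ is unknown (we shall also allow an unknown diffusion matrix), and that all one
sees of the path is
\begin{equation}\label{sample}
X^{(n)}=(X_0,X_\Delta,\dots,X_{n\Delta}),
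\end{equation}
where the spacing $\Delta$ does not shrink as $n\to\infty$.

For such \emph{low frequency} data and $d=1$, minimax rates were found by Gobet, Hoffmann
and Rei\ss{} \cite{ghr}, and posterior contraction rates by Nickl and S\"ohl \cite{ns}.
See \cite{nickl,gw} for $d\ge2$. Wang \cite{wang} proved that the scalar model is locally
asymptotically normal (LAN) and identified its score operator. That theorem, which is our
starting point, gives a Gaussian approximation along each fixed direction $b+h/\sqrt n$.

Nonparametric procedures, however, involve a growing number of directions and much larger
distances. The statement which covers all of them is \emph{asymptotic equivalence}: the
whole experiment is close to a Gaussian one in Le Cam's distance, so that every decision
problem with bounded loss has nearly the same solution in both. For regression and
density estimation on an interval, this holds above smoothness $1/2$
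\cite{bl,nussbaum,bclz} and fails at $1/2$ \cite{bz}. Ray and Schmidt-Hieber \cite{rsh}
found the order of the distance for densities of smoothness in $(1/2,1]$. The equivalence
theorems for diffusions that we know of need a continuous record or $\Delta\to0$, see
\cite{mn,dh,dr1,dr2,gl}. The closest result for chains with a fixed time step is the local
equivalence of scalar autoregression and regression, due to Grama and Neumann \cite{gn}.
For Markov processes there is also an obstacle to any \emph{global} white noise
approximation. The local noise level depends on the unknown invariant density, and no
variance stabilising transformation has been available to remove this dependence; see the
discussion by Dalalyan and Rei\ss{} \cite{dr2}.

The main contribution of this paper is a global equivalence theorem for the sample
\eqref{sample}, in every dimension. We construct a Hilbert space valued map $\Phi$, not
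depending on $n$, and compare $X^{(n)}$ with
\begin{equation}\label{wn}
Y=\Phi(p_\theta)+n^{-1/2}\W ,
\end{equation}
where $p_\theta$ is the transition density and $\W$ is white noise. For coefficients of
smoothness $\beta-1$, equivalence holds exactly when $\beta>d/2$, and we determine the
polynomial order of the Le Cam distance (Theorem \ref{main}). In the model of \cite{wang}
the distance is $n^{-3/10+o(1)}$. For $d=1$ the theorem even covers drifts which are only
distributions. There are four ingredients.
\begin{itemize}
\item The map $\Phi$ is an isometric embedding of the Fisher metric of Markov chains into
Hilbert space (Theorem \ref{embed}). It combines the regeneration construction of
\cite{an,nummelin} with a spiral of the kind used by Nash \cite{nash54}.
\item The local Gaussian approximation (Theorem \ref{lind}) comes from Lindeberg's
replacement method \cite{lindeberg}, applied directly to Bayes risks. No coupling of
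empirical processes is needed.
\item The function $p_\theta$ has $2d$ variables, which suggests the threshold $\beta>d$.
But the Chapman--Kolmogorov equation gives it \emph{mixed} smoothness, so that it can be
approximated on sparse tensor spaces \cite{smolyak} almost as well as a function of $d$
variables.
\item For the lower bound, we expand the mutual information of both experiments to third
order. As in \cite{bz,rsh}, the discrepancy is exposed by a skewed prior.
\end{itemize}

The main difficulty is in the second step. Near the threshold, the parameter can only be
localised to within about $n^{-1/4}$, and almost $n$ frequencies carry information. The
third order terms of the log-likelihood are then far from negligible. We regularise by
adding an auxiliary Gaussian observation which is asymptotically uninformative. A martingale
identity then removes the largest third order term, and the others are controlled by ordering
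the frequencies.

Section \ref{sec2} states the results and derives the upper bound from a local
approximation, which is proved in Section \ref{sec3}. Section \ref{sec4} contains the
lower bound. The estimates for transition densities used along the way are collected in
Section \ref{sec5}.

\section{Main results}\label{sec2}

\subsection{A reflected diffusion model}

Let $\cO\subset\R^d$ be open, bounded and connected, with smooth boundary and volume one.
For $\beta>0$, the space $C^\beta$ consists of the functions on $\cO$ whose derivatives of
order less than $\beta$ are bounded, those of the highest such order being H\"older
continuous with exponent $\beta-\lceil\beta\rceil+1$. The norm is the largest of these
bounds and H\"older constants. We write $\|\cdot\|_r$ for Lebesgue $L^r$-norms.

For $\theta=(a,b)$, consider the diffusion generated by
\[
\cL_\theta f=\dv(a\nabla f)+b\cdot\nabla f
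\]
with the conormal (reflecting) boundary condition. The \emph{gradient model} with
potential $V$ is the case $a=I$, $b=\nabla V$. Its generator $e^{-V}\dv(e^V\nabla\,\cdot)$
is defined through its Dirichlet form for every bounded $V$. Fix $B\ge1$.
\begin{itemize}
\item For $\beta>1$, let $\Theta_\beta$ be the set of all $(a,b)$ such that $a$ is
symmetric, $a\ge B^{-1}I$, and all entries of $a$ and $b$ have $C^{\beta-1}$-norm at most $B$.
\item For $0<\beta\le1$, let $\Theta_\beta$ be the set of gradient models with
$\|V\|_{C^\beta}\le B$.
\end{itemize}
We call $\Theta\subseteq\Theta_\beta$ \emph{rich} if it contains the gradient models of
all $V\in C_c^\infty(\cO)$ with sufficiently small $C^\beta$-norm. The parameter space of
\cite{wang} is rich, with $d=1$ and $\beta=2$.

Let $p_{t,\theta}$ be the transition densities and $p_\theta=p_{\Delta,\theta}$. By
\eqref{aronson} below, there are $\varepsilon\in(0,1/2)$ and $M<\infty$ such that all
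$p_\theta$, $\theta\in\Theta_\beta$, belong to the convex set
\[
\cP=\Big\{p:\cO^2\to[2\varepsilon,M]\text{ measurable}:\ \int p(x,y)\,dy=1\text{ for all }x\Big\}.
\]
Each $p\in\cP$ contracts total variation distances by the factor $1-2\varepsilon$. It
therefore has a unique invariant density $\mu_p\in[2\varepsilon,M]$, and for every
probability density $f$ and every $p'\in\cP$,
\begin{equation}\label{doeblin}
\|\mu_p-f\|_1\le\frac1{2\varepsilon}\Big\|\int f(x)p(x,\cdot)\,dx-f\Big\|_1,
\qquad \|\mu_p-\mu_{p'}\|_1\le\frac M{2\varepsilon}\|p-p'\|_1 .
\end{equation}
Put $\nu_p(x,y)=\mu_p(x)p(x,y)$, and write $\mu_\theta,\nu_\theta$ when $p=p_\theta$. We
denote by $\cE_n$ the experiment of observing \eqref{sample} with $X_0\sim\mu_\theta$.

Throughout, $n$ is large and $m\simeq\log n$ is an integer with
\begin{equation}\label{mdef}
(1-2\varepsilon)^{m-1}\le n^{-2}.
\end{equation}
Constants, including those in $\lesssim$ and $\simeq$, do not depend on $n$ or on the
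parameter. In proofs we write $X_i$ for $X_{i\Delta}$, and $\zeta_i=(X_{i-1},X_i)$.

\subsection{Variance stabilisation}

For $p\in\cP$ and bounded $g$ with $\int g(x,y)\,dy=0$ for all $x$, define
\[
\|g\|_{p,\mathrm{LAN}}^2=\iint\frac{g(x,y)^2}{p(x,y)}\,\mu_p(x)\,dx\,dy .
\]
When $g$ is a directional derivative of $p_\theta$, this is the LAN norm of \cite{wang}.
Without the factor $\mu_p$, the map $p\mapsto2\sqrt p$ would turn it into a fixed Hilbert
norm. The next theorem achieves this with the factor present.

\begin{thm}\label{embed}
There are a separable Hilbert space $\mathbb H$ and a map $\Phi:\cP\to\mathbb H$ with the
following properties.
\begin{enumerate}
\item If $p,p+g\in\cP$, then $t\mapsto\Phi(p+tg)$ is smooth on $[0,1]$, and its $l$-th
derivative has norm at most $C_l\|g\|_\infty^l$.
\item The derivative at $t=0$ is $\dot\Phi_pg$, where $\dot\Phi_p$ is linear and
$\|\dot\Phi_pg\|_{\mathbb H}=\|g\|_{p,\mathrm{LAN}}$.
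\item There is a bounded linear map $U:\mathbb H\to L^2(\cO^2)$ with $U\Phi(p)=p$ for all $p\in\cP$.
\end{enumerate}
\end{thm}

\begin{proof}
On the space $\Omega=\bigsqcup_{k\ge0}\cO^{k+1}$ of finite paths
$\omega=(x_0,\dots,x_k)$, with Lebesgue measure, set
\[
w_p(\omega)=\varepsilon\prod_{i=1}^k\big(p(x_{i-1},x_i)-\varepsilon\big).
\]
This is a probability density. Under it, the length $k$ has probability
$\varepsilon(1-\varepsilon)^k$. Given $k$, the path is a Markov chain with uniform initial
law and kernel $(p-\varepsilon)/(1-\varepsilon)$. Let $f_0=1$ and
$f_{i+1}(y)=\int f_i(x)(p(x,y)-\varepsilon)\,dx$. Iterating the identity
$\mu_p=\varepsilon+\int\mu_p(x)(p(x,\cdot)-\varepsilon)\,dx$ gives
$\mu_p=\varepsilon\sum_if_i$. Thus the endpoint $x_k$ has density $\mu_p$.

Next, choose a smooth curve $\sigma:[2\varepsilon,M]\to\R^3$ such that, for some $c>0$,
\begin{equation}\label{curve}
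|\sigma(u)|^2=\varepsilon,\qquad
|\sigma'(u)|^2=\frac1u-\frac1{4(u-\varepsilon)},\qquad \sigma_1(u)=cu .
\end{equation}
To do so, take $\sigma=(cu,r\cos\vartheta,r\sin\vartheta)$ with
$r=(\varepsilon-c^2u^2)^{1/2}$. Then $|\sigma'|^2=c^2+r'^2+r^2\vartheta'^2$. The
prescribed value of $|\sigma'|^2$ is at least $1/(2M)$, so for small $c$ we can solve for a
smooth $\vartheta'>0$. Now let $\mathbb H=L^2(\Omega\times\cO;\R^3)$ and
\[
\Phi(p)(\omega,y)=\sqrt{w_p(\omega)}\;\sigma\big(p(x_k,y)\big).
\]

On $\{k=0\}$ the first coordinate is $c\sqrt\varepsilon\,p(x_0,y)$, which proves 3. The
$l$-th derivative of $\Phi(p+tg)$ is bounded pointwise by
$C_l(1+k)^l\|g\|_\infty^l\sqrt{w_{p+tg}}$. As the law of $k$ is geometric and does not
depend on $t$, this proves 1. Finally,
\[
\dot\Phi_pg=\sqrt{w_p}\Big(\tfrac12S\,\sigma(p(x_k,y))+g(x_k,y)\,\sigma'(p(x_k,y))\Big),
\qquad S=\sum_{i=1}^k\frac{g}{p-\varepsilon}(x_{i-1},x_i).
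\]
Given $k$, the summands of $S$ are martingale differences, and $\{k\ge i\}$ has
probability $(1-\varepsilon)^i$. Hence
\[
\int S^2w_p=\sum_{i\ge1}\iint f_{i-1}(x)\frac{g^2}{p-\varepsilon}
=\frac1\varepsilon\iint\mu_p(x)\frac{g^2}{p-\varepsilon}.
\]
Since $\sigma\cdot\sigma'=0$, it follows from \eqref{curve} that
\[
\|\dot\Phi_pg\|_{\mathbb H}^2=\iint\mu_p(x)\,g^2\Big(\frac1{4(p-\varepsilon)}+|\sigma'(p)|^2\Big)
=\|g\|_{p,\mathrm{LAN}}^2 .\qedhere
\]
\end{proof}

\subsection{Asymptotic equivalence}

For experiments $\cE=(P_\theta)$ and $\cF=(Q_\theta)$, the deficiency and the Le Cam
distance are
\[
\df(\cE,\cF)=\inf_{\mathsf K}\sup_\theta\sup_A|\mathsf KP_\theta(A)-Q_\theta(A)|,\qquad
\dLC(\cE,\cF)=\df(\cE,\cF)\vee\df(\cF,\cE),
\]
where $\mathsf K$ ranges over Markov kernels. The \emph{Gaussian shift} with means
$H_\theta$ in a Hilbert space consists in observing $H_\theta+\W$, where $\W$ is the
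isonormal process. Up to equivalence, it depends only on the distances between the means.

From now on $\Phi$ is \emph{any} map with the three properties of Theorem \ref{embed}, and
$\cG_n$ is the experiment \eqref{wn}, that is, the Gaussian shift with means
$\sqrt n\,\Phi(p_\theta)$. Our main result is the following.

\begin{thm}[Global equivalence]\label{main}
Let $d\ge1$ and $\beta>0$, and let $\cE_n$ and $\cG_n$ be indexed by a rich set
$\Theta\subseteq\Theta_\beta$. Put $\kappa=(2\beta-d)/(4\beta+2d)$.
\begin{enumerate}
\item If $\beta>d/2$, then $\dLC(\cE_n,\cG_n)=n^{-\kappa+o(1)}$. If moreover $\beta$ is not
an integer, then
\[
\frac{n^{-\kappa}}{\log n}\lesssim\dLC(\cE_n,\cG_n)\lesssim n^{-\kappa}(\log n)^9 .
\]
\item If $\beta\le d/2$, then $\liminf_n\dLC(\cE_n,\cG_n)>0$.
\end{enumerate}
The lower bounds hold for each of the two deficiencies.
\end{thm}

We also show that the linear Gaussian model of the LAN expansion is valid far beyond the
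scale $n^{-1/2}$. For gradient models, $V\mapsto p_V$ is differentiable from $L^\infty$ to
$L^2(\cO^2)$ by Lemma \ref{pert}. Let $\dot p_V$ be its derivative and
$A_VH=\dot p_V[H]/p_V$. In the setting of \cite{wang}, this is the score operator at the
drift $V'$, applied to $H'$.

\begin{thm}\label{linear}
Let $\beta>d/2$, $\|V_0\|_{C^\beta}\le B$ and $0<\eta\le1/4$. Over the gradient models with
\[
\|V\|_{C^\beta}\le B,\qquad\|V-V_0\|_\infty\le n^{-1/4-\eta},
\]
the Le Cam distance between $\cE_n$ and the Gaussian shift with means
$\sqrt n\,A_{V_0}(V-V_0)\in L^2(\nu_{V_0})$ tends to zero, uniformly in $V_0$.
\end{thm}

\subsection{Statistical consequences of Theorem \ref{main}}

Let $\beta>d/2$. For any sequence of losses with values in $[0,1]$, the minimax risks of
$\cE_n$ and $\cG_n$ differ by at most $n^{-\kappa+o(1)}$, and so do the Bayes risks for any
priors. Estimation, testing and the construction of confidence sets can therefore be
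studied in the model \eqref{wn}, where the solution of a PDE is observed in additive
Gaussian noise. This does not require $\theta\mapsto p_\theta$ to be injective, nor the
information operator to be invertible. Since $\Phi$ is arbitrary, all maps as in Theorem
\ref{embed} define asymptotically the same experiment.

Two limitations should be noted. The proof shows that the Markov kernels realising the
equivalence exist, but does not construct them. Also, the lower bounds concern the
experiments $\cG_n$. We do not claim that every conceivable sequence of Gaussian
experiments fails when $\beta\le d/2$.

\subsection{Proof of the upper bounds}

A \emph{finite decision problem} consists of a prior $\pi$ with finite support, finitely
many actions $i$, and gains $u(i,\theta)\in[0,1]$. Its Bayes gain in $\cE=(P_\theta)$ is
$\mathsf G(\cE)=\int\max_i\sum_\theta\pi_\theta u(i,\theta)\,dP_\theta$. We use Le Cam's
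randomisation criterion in the following form.

\begin{prop}[{\cite[Chapter 2]{lecam}, \cite[Chapter 6]{torgersen}}]\label{crit}
For dominated experiments on standard Borel spaces,
$\dLC(\cE,\cF)=\sup|\mathsf G(\cE)-\mathsf G(\cF)|$, where the supremum is over all finite
decision problems.
\end{prop}

The next two statements are proved in Section \ref{sec3}. In both, $\beta>d/2$ is not an
integer, and $\mathcal U(\theta_0,\gamma)=\{\theta\in\Theta_\beta:\|p_\theta-p_{\theta_0}\|_\infty\le\gamma\}$.

\begin{prop}\label{local}
Let $\theta_0\in\Theta_\beta$ and $1/n\le\gamma\le1$. Over $\mathcal U(\theta_0,\gamma)$,
any two of the following experiments are within Le Cam distance
$C(\log n)^6(\gamma^{1-d/(2\beta)}+\sqrt n\,\gamma^2)$:
\begin{enumerate}
\item[(a)] $\cE_n$;
\item[(b)] the same chain, started from any law which does not depend on $\theta$;
\item[(c)] the Gaussian shift with means $\sqrt n\log(p_\theta/p_{\theta_0})\in L^2(\nu_{\theta_0})$;
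\item[(d)] $\cG_n$.
\end{enumerate}
\end{prop}

\begin{lem}\label{pilot}
Let $\gamma_n=Cn^{-\beta/(2\beta+d)}(\log n)^{3/2}$ with $C$ large. For every finite
$\Theta'\subseteq\Theta_\beta$, each of $\cE_n$ and $\cG_n$ admits an estimator
$\hat\theta\in\Theta'$ such that $\theta\in\mathcal U(\hat\theta,\gamma_n)$ with
probability at least $1-2/n$, under every $\theta\in\Theta'$.
\end{lem}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Suppose first that $\beta$ is not an integer. We split the sample as in \cite{nussbaum}.
Fix a finite decision problem.

Consider two experiments with a common first stage $Z$. Suppose that a set $\mathcal U(Z)$
contains the true parameter with probability at least $1-\eta$, and that given $Z$ the two
second stages are within distance $\eta'$ over $\mathcal U(Z)$. Then the two Bayes gains
differ by at most $\eta+\eta'$. Indeed, each is the expected Bayes gain of the second
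stage, with the posterior given $Z$ as prior. Discarding the parameters outside
$\mathcal U(Z)$ lowers that gain by an amount between zero and their posterior mass.

Write $n=n_1+n_2$ with $n_1=\lfloor n/2\rfloor$, and let $\gamma=\gamma_{n_1}\vee\gamma_{n_2}$.
First take $Z=(X_0,\dots,X_{n_1})$ and $\mathcal U(Z)=\mathcal U(\hat\theta,\gamma)$. Given
$Z$, the remaining data form a chain started at the known point $X_{n_1}$. Comparing (b)
with (d), we can replace $\cE_n$ by $\cE_{n_1}\otimes\cG_{n_2}$. Next take for $Z$ the
observation in $\cG_{n_2}$. Comparing (a) with (d), we can replace
$\cE_{n_1}\otimes\cG_{n_2}$ by $\cG_{n_1}\otimes\cG_{n_2}$, which is equivalent to $\cG_n$.
The total error is of order at most
\[
n^{-1}+(\log n)^6\big(\gamma^{1-d/(2\beta)}+\sqrt n\,\gamma^2\big)\lesssim n^{-\kappa}(\log n)^9 ,
\]
and Proposition \ref{crit} gives the claim.

The smoothness of the coefficients enters only through Lemma \ref{mixed}. If $\beta$ is an
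integer, that lemma holds with every slightly smaller exponent, and we obtain the bound
$n^{-\kappa+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
We may again assume that $\beta$ is not an integer. By Lemma \ref{pert}, the parameter set
lies in $\mathcal U(V_0,\gamma)$ with $\gamma=Cn^{-1/4-\eta}$, and on it
$\|\log(p_V/p_{V_0})-A_{V_0}(V-V_0)\|_2\lesssim\gamma^2=o(n^{-1/2})$. It remains to compare
(a) and (c) in Proposition \ref{local}.
\end{proof}

\section{Local approximation of Markov chain experiments}\label{sec3}

The main result of this section concerns general Markov chains. Let $p_0\in\cP$ and
$\nu=\nu_{p_0}$. Let $(p_\theta)$ be any family in $\cP$, and put
$h_\theta=\log(p_\theta/p_0)$. Let $\Pi_0,\Pi_1,\dots$ be finite rank orthogonal
projections in $L^2(\cO^2)$ with mutually orthogonal ranges, whose kernels satisfy
\[
\sum_{i\le j}\Pi_i(\zeta,\zeta)\le K_j\quad\text{for all }\zeta\in\cO^2,\qquad K_j\ge1 .
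\]

\begin{thm}\label{lind}
Suppose that $h_\theta=\sum_j\Pi_jh_\theta$ pointwise and
$\|\Pi_jh_\theta\|_\infty\le\delta_j$ for all $\theta$, where $\delta_j>0$. Put
\[
\delta=\sum_j\delta_j,\qquad\rho=\sum_j\sqrt{K_j}\,\delta_j .
\]
Then the chain $(X_0,\dots,X_n)$ with kernel $p_\theta$ and any fixed initial law is within
Le Cam distance
\[
C(\varepsilon,M)\,(\log n)^2\,\big(\rho+\sqrt n\,\delta^2\big)
\]
of the Gaussian shift with means $\sqrt n\,h_\theta\in L^2(\nu)$.
\end{thm}

In the proof we may assume that $m\rho\le1$, and hence $m\delta\le1$, since otherwise the
bound is trivial.

\subsection{Preliminaries and notation}

\subsubsection{Bayes gains}

Fix a finite decision problem, and in Sections 3.1--3.3 let $\Theta$ be the support of its
prior. If $Z\in\R^\Theta$ is the vector of log-likelihood ratios with respect to a
reference law, the Bayes gain is $\E\max_i\sum_\theta\pi_\theta u(i,\theta)e^{Z_\theta}$.
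As $\eta\downarrow0$, the function inside the expectation is the uniform limit of
\[
f(z)=\eta\log\sum_i\exp\Big(\eta^{-1}\sum_\theta\pi_\theta u(i,\theta)e^{z_\theta}\Big).
\]
It therefore suffices to compare the values of $\E f(Z)$ in the two experiments, uniformly
in $\eta$. The function $f$ is smooth, it and its derivatives grow at most exponentially,
and
\begin{equation}\label{grad}
\partial_\theta f(z)=\pi_\theta e^{z_\theta}\ell_\theta(z),\qquad0\le\ell_\theta\le1 .
\end{equation}
In particular $|f(z)-f(z')|\le\sum_\theta\pi_\theta|e^{z_\theta}-e^{z'_\theta}|$. So if
$Z,Z'$ are independent and $\E e^{Z_\theta}=1$ for all $\theta$, then
\begin{equation}\label{cheap}
|\E f(Z+Z')-\E f(Z)|\le\max_\theta\E|e^{Z'_\theta}-1| .
\end{equation}
We run the chain with kernel $p_0$, and let $(\cF_k)$ be its filtration. With
$h=(h_\theta)_{\theta\in\Theta}$, its log-likelihood vector at time $k$ is
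$S_k=\sum_{i\le k}h(\zeta_i)$. Each $e^{S_{k,\theta}}$ is a martingale with mean one.

\subsubsection{A Gaussian smoothing lemma}

\begin{lem}\label{fock}
Let $\W$ be isonormal on a separable Hilbert space $\mathbb K$. Let $\xi$ be a measurable
function of $\W$ with $|\xi|\le1$, and put $g(v)=\E[\xi e^{\W(v)-\|v\|^2/2}]$. There is an
operator $T$ from $\mathbb K$ to a Hilbert space, with Hilbert--Schmidt norm at most one,
such that for $\|v\|\le2$,
\[
|Dg(v)[u]|\le C\|Tu\|,\qquad|D^2g(v)[u,u']|\le C\|Tu\|\,\|u'\| .
\]
The constant $C$ is universal.
\end{lem}

\begin{proof}
The Wiener chaos expansion of $\xi$ gives $g(v)=\sum_{l\ge0}\langle c_l,v^{\otimes l}\rangle$,
where the symmetric tensors $c_l$ satisfy $\sum_ll!\|c_l\|^2\le1$. Let
$c_l[u]\in\mathbb K^{\otimes(l-1)}$ be the contraction with $u$, and put
$Tu=(\sqrt{l!}\,c_l[u])_{l\ge1}$. Then $\|T\|_{HS}\le1$. The two derivatives are bounded by
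$\sum_ll2^{l-1}\|c_l[u]\|$ and $\sum_ll(l-1)2^{l-2}\|c_l[u]\|\|u'\|$ respectively. Now apply
the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Regularised Bayes gains}

Put $r_j=m^2\rho\sqrt{K_j}/\delta_j$. Then
\begin{equation}\label{rj}
r_j\ge1,\qquad\sum_jr_j\delta_j^2=m^2\rho^2,\qquad\sum_jK_j/r_j=m^{-2}.
\end{equation}
Let $c_*=4\varepsilon^2$, so that $\nu\ge c_*$, and let
$\mathbb K=L^2(\cO^2)\oplus L^2(\cO^2)$. For $t\ge0$ define
\begin{gather*}
H_\theta^t=\Big(\sum_j\sqrt{c_*t+r_j}\;\Pi_jh_\theta,\ \sqrt{t(\nu-c_*)}\;h_\theta\Big)\in\mathbb K,\\
\Gamma_\theta^t=\W(H^t_\theta)-\tfrac12\|H_\theta^t\|^2,\qquad F_t(z)=\E f(z+\Gamma^t).
\end{gather*}
The covariance matrix of $\Gamma^t$ is that of $\Gamma^0$ plus $t\Sigma$, where
$\Sigma_{\theta\theta'}=\int h_\theta h_{\theta'}\nu$. Thus $\Gamma^t$ is the log-likelihood
vector of the target Gaussian shift with sample size $t$, together with an independent
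auxiliary observation. The latter carries little information, since
$\|H^0_\theta\|\le m\rho$. Writing $h^2=(h_\theta^2)_\theta$, we have
\begin{equation}\label{heat}
\partial_tF_t=\cA F_t,\qquad
\cA F:=\frac12\int\Big(D^2F[h(\zeta),h(\zeta)]-DF[h^2(\zeta)]\Big)\nu(\zeta)\,d\zeta .
\end{equation}
The next lemma compares one transition of the chain with one unit of Gaussian time.

\begin{lem}\label{step}
For $m+2\le k\le n$, $s\in[0,1]$ and $t\in[0,n]$,
\begin{equation}\label{stepbd}
\big|\E\big[F_t(S_k)-F_t(S_{k-1})-s\cA F_t(S_k)-(1-s)\cA F_t(S_{k-1})\big]\big|
\lesssim m\Big(\frac{\delta^2}{\sqrt{1+t}}+\frac\rho{1+t}\Big).
\end{equation}
\end{lem}

\begin{proof}
We drop the index $t$ and put $\tau=1+t$. We condition on $\cF_{k-m-1}$, and write $\E'$
for the conditional expectation, $z=S_{k-m-1}$ and $w_\theta=\pi_\theta e^{z_\theta}$.
Since $\E\sum_\theta w_\theta=1$, it suffices to prove \eqref{stepbd} for $\E'$, with the
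additional factor $w=\sum_\theta w_\theta$ on the right.

\emph{1. Transitions as Cameron--Martin shifts.} Define elements of $\mathbb K$ by
\[
\phi_j(\zeta)=\big((c_*t+r_j)^{-1/2}\,\Pi_j(\zeta,\cdot),\,0\big),\qquad
\phi_{\le j}=\sum_{i\le j}\phi_i,\qquad\phi=\phi_{\le\infty}.
\]
Then $\langle H_\theta,\phi_j(\zeta)\rangle=\Pi_jh_\theta(\zeta)$ and
$\langle H_\theta,\phi(\zeta)\rangle=h_\theta(\zeta)$. The $\phi_j(\zeta)$ are orthogonal,
and $c_*t+r_j\gtrsim\tau$. Using \eqref{rj}, we get for every Hilbert--Schmidt operator $T$
\begin{equation}\label{phi}
\|\phi(\zeta)\|\le\frac1m,\qquad\|\phi_{\le j}(\zeta)\|^2\lesssim\frac{K_j}\tau,\qquad
\int\|T\phi_{\le j}(\zeta)\|^2d\zeta=\sum_{i\le j}\frac{\|T\Pi_i\|_{HS}^2}{c_*t+r_i}\lesssim\frac{\|T\|_{HS}^2}\tau .
\end{equation}
The last bound includes $j=\infty$. Let $\zeta^*$ have law $\nu$ and be independent of the
chain. Call $\zeta_{k-m+1},\dots,\zeta_k$ and $\zeta^*$ the \emph{regular} pairs. Given
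$\cF_{k-m-1}$, each of them has a density bounded by $M^2$. Hence
\begin{equation}\label{reg}
\E'\|T\phi_{\le j}(\zeta)\|\lesssim\tau^{-1/2}\|T\|_{HS}\qquad\text{for regular $\zeta$ and $j\le\infty$.}
\end{equation}
For $k-m\le i\le k$ let $v_i=\sum_{l=k-m}^i\phi(\zeta_l)$. Then $S_i=z+\langle H,v_i\rangle$,
where $\langle H,v\rangle=(\langle H_\theta,v\rangle)_\theta$. On the convex hull
$\mathcal C$ of these points, $\|v\|\le2$ and $|\langle H_\theta,v\rangle|\le(m+1)\delta\le2$.

\emph{2. Centring.} By \eqref{grad} and two applications of the Cameron--Martin formula,
\[
\partial_\theta F(z+\langle H,v\rangle)=w_\theta e^{\langle H_\theta,v\rangle}g_\theta(v),\qquad
g_\theta(v)=\E\big[\ell_\theta(z+\Gamma+\langle H,H_\theta\rangle)\,e^{\W(v)-\|v\|^2/2}\big],
\]
where the expectation is over $\W$ only. Let $T_\theta$ be the operator which Lemma
\ref{fock} associates with $g_\theta$. It depends on the chain only through $z$.

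Put $v_*=v_{k-m}$, which is $\cF_{k-m}$-measurable, and replace $F$ by
\[
\hat F(z')=F(z')-\sum_\theta\pi_\theta g_\theta(v_*)e^{z'_\theta}.
\]
This does not change the expectation in \eqref{stepbd}, because $\cA e^{z'_\theta}=0$ and
$e^{S_{k,\theta}}$ is a martingale. Let $\Psi(v)=\hat F(z+\langle H,v\rangle)$ and
$G_\theta(v)=e^{\langle H_\theta,v\rangle}(g_\theta(v)-g_\theta(v_*))$. Then
\begin{equation}\label{DPsi}
\partial_\theta\hat F(z+\langle H,v\rangle)=w_\theta G_\theta(v),\qquad
D\Psi(v)[u]=\sum_\theta w_\theta\langle H_\theta,u\rangle G_\theta(v).
\end{equation}
By Lemma \ref{fock} and \eqref{reg},
\begin{equation}\label{G}
\sup_{\mathcal C}|G_\theta|\lesssim N_\theta:=\sum_{i=k-m+1}^k\|T_\theta\phi(\zeta_i)\|,\qquad
\E'N_\theta\lesssim m\tau^{-1/2}.
\end{equation}

\emph{3. Third derivatives.} We claim that for regular pairs $\zeta,\zeta',\zeta''$, not
necessarily distinct,
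\begin{equation}\label{third}
\E'\sup_{v\in\mathcal C}\big|D^3\Psi(v)[\phi(\zeta),\phi(\zeta'),\phi(\zeta'')]\big|
\lesssim w\big(\delta^2\tau^{-1/2}+\rho\tau^{-1}\big).
\end{equation}
Abbreviate the three arguments to $\phi,\phi',\phi''$. For any bounded trilinear form
$\Lambda$, telescoping gives
\[
\Lambda[\phi,\phi',\phi'']=\sum_j\Big(\Lambda[\phi_j,\phi'_{\le j},\phi''_{\le j}]
+\Lambda[\phi_{\le j-1},\phi'_j,\phi''_{\le j}]+\Lambda[\phi_{\le j-1},\phi'_{\le j-1},\phi''_j]\Big).
\]
Each term has one argument of level exactly $j$. The other two, say $y$ and $y'$, are
partial sums up to level at most $j$. Since $D^3\Psi(v)$ is symmetric, we may take the
level $j$ argument as the direction $u$ in \eqref{DPsi}. The term is then bounded by
$\delta_j\sum_\theta w_\theta|D^2G_\theta(v)[y,y']|$. As
$|\langle H_\theta,y\rangle|,|\langle H_\theta,y'\rangle|\le\delta$, the product rule and
Lemma \ref{fock} give, on $\mathcal C$,
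\[
|D^2G_\theta(v)[y,y']|\lesssim\delta^2N_\theta+\delta\|T_\theta y\|+\delta\|T_\theta y'\|+\|T_\theta y\|\,\|y'\| .
\]
By \eqref{phi}, \eqref{reg}, \eqref{G} and $m\delta\le1$, the $\E'$-expectation of the right
side is at most a constant times $\delta\tau^{-1/2}+\sqrt{K_j}\,\tau^{-1}$. Multiplying by
$\delta_j$ and summing over $j$ proves \eqref{third}.

\emph{4. Taylor expansion.} Expand $\hat F(S_k)-\hat F(S_{k-1})=\Psi(v_k)-\Psi(v_{k-1})$ to
second order at $v_{k-1}$. The remainder is covered by \eqref{third}. Write the integral in
\eqref{heat} as an expectation over $\zeta^*$.

The terms containing first derivatives of $\hat F$ are
$\sum_\theta w_\theta G_\theta(v_{k-1})h_\theta(\zeta_k)$ and bounded multiples of
$\sum_\theta w_\theta G_\theta(v_i)h_\theta^2(\zeta^*)$, $i\in\{k-1,k\}$. Since
$\E[e^{h_\theta(\zeta_k)}|\cF_{k-1}]=1$, we have
$|\E[h_\theta(\zeta_k)|\cF_{k-1}]|\lesssim\delta^2$. By \eqref{G}, these terms contribute
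$O(wm\delta^2\tau^{-1/2})$.

In the terms containing second derivatives, move the base point from $v_k$ or $v_{k-1}$ back
to $v_*$, one increment at a time. This produces $O(m)$ errors, each covered by
\eqref{third}. What remains is
\[
\tfrac12\E'\Big(D^2\Psi(v_*)[\phi(\zeta_k),\phi(\zeta_k)]-D^2\Psi(v_*)[\phi(\zeta^*),\phi(\zeta^*)]\Big).
\]
By \eqref{DPsi} and Lemma \ref{fock}, $|D^2\Psi(v_*)[\phi(\zeta),\phi(\zeta)]|\lesssim w\delta$
for every $\zeta$. By \eqref{mdef}, the law of $\zeta_k$ given $\cF_{k-m}$ is within $n^{-2}$
of $\nu$. So the last display is $O(w\delta n^{-2})$, which is $O(w\rho/\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{lind}}

For $m+2\le k\le n$, consider the function
\[
s\mapsto\E\big[sF_{t}(S_k)+(1-s)F_{t}(S_{k-1})\big],\qquad t=n-k+1-s,\quad s\in[0,1].
\]
It runs from $\E F_{n-k+1}(S_{k-1})$ to $\E F_{n-k}(S_k)$. By \eqref{heat}, its derivative
is the expectation in \eqref{stepbd}. Integrating in $s$ and summing over $k$ yields
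\[
|\E F_0(S_n)-\E F_{n-m-1}(S_{m+1})|\lesssim m\big(\sqrt n\,\delta^2+\rho\log n\big).
\]
We have $\E|e^{\W(H)-\|H\|^2/2}-1|\le\|H\|$ for all $H$, and
$|S_{m+1,\theta}|\le(m+1)\delta$. By \eqref{cheap}, it therefore costs $O(m\rho)$ to add or
remove any of the following independent summands: $\Gamma^0$, $S_{m+1}$, and a Gaussian
log-likelihood vector with covariance $(m+1)\Sigma$. Hence $\E F_0(S_n)$ is within
$O(m\rho)$ of $\E f(S_n)$, and $\E F_{n-m-1}(S_{m+1})$ is within $O(m\rho)$ of $\E f(Z)$,
where $Z$ is the log-likelihood vector of the target Gaussian shift. Proposition \ref{crit}
completes the proof. \qed

\subsection{Proofs of Proposition \ref{local} and Lemma \ref{pilot}}

We use the projections $\Pi_j$ and the number $R>1$ from Lemma \ref{cross}, so that
$K_j=C(1+j)R^{jd}$.

\begin{proof}[Proof of Proposition \ref{local}]
By Lemmas \ref{mixed} and \ref{cross}, Theorem \ref{lind} applies with $p_0=p_{\theta_0}$ and
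$\delta_j=C(1+j)\min(\gamma,R^{-j\beta})$. Since $\beta>d/2$ and $\gamma\ge1/n$,
\[
\delta\lesssim\gamma(\log n)^2,\qquad\rho\lesssim\gamma^{1-d/(2\beta)}(\log n)^{3/2}.
\]
This compares (b) with (c). By \eqref{doeblin}, (a) is within $O(\gamma)$ of (b) with initial
law $\mu_{\theta_0}$. Finally, put $g_\theta=p_\theta-p_0$. In the respective Hilbert norms,
\[
\log(p_\theta/p_0)=g_\theta/p_0+O(\gamma^2),\qquad
\Phi(p_\theta)=\Phi(p_0)+\dot\Phi_{p_0}g_\theta+O(\gamma^2).
\]
By Theorem \ref{embed}, the two families of leading terms have the same mutual distances.
So (c) and (d) are within $O(\sqrt n\gamma^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
Choose $J$ with $R^J\simeq n^{1/(2\beta+d)}$, and let $\Pi=\sum_{j\le J}\Pi_j$. By Lemmas
\ref{mixed} and \ref{cross}, $\Pi$ reproduces both $p_\theta$ and $\nu_\theta$ with uniform
error $O(JR^{-J\beta})$.

In $\cE_n$, let $\hat\nu$ be the average of $\Pi(\cdot,\zeta_{im})$ over $1\le i\le n/m$. By
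\eqref{mdef}, these pairs are jointly within total variation $1/n$ of an i.i.d.\ sample from
$\nu_\theta$. At each point, the summands are bounded by $K_J$ and have second moment at
most $M^2K_J$. Apply Bernstein's inequality at the $O(n^2)$ points given by Lemma
\ref{cross}. With probability at least $1-2/n$, this yields
\[
\|\hat\nu-\nu_\theta\|_\infty\lesssim\sqrt{K_Jm\log n/n}+JR^{-J\beta}\lesssim n^{-\beta/(2\beta+d)}(\log n)^{3/2}.
\]
Let $\hat\theta$ minimise $\|\hat\nu-\nu_{\theta'}\|_\infty$ over $\theta'\in\Theta'$. Since
$p_\theta=\nu_\theta/\int\nu_\theta\,dy$, we have
$\|p_{\hat\theta}-p_\theta\|_\infty\lesssim\|\nu_{\hat\theta}-\nu_\theta\|_\infty\le2\|\hat\nu-\nu_\theta\|_\infty$.

In $\cG_n$, the function $\hat p(\zeta)=Y(U^*\Pi(\zeta,\cdot))$ lies in the range of $\Pi$.
It is Gaussian, with mean $\Pi p_\theta$ and pointwise variance $O(K_J/n)$. The same
argument applies with Gaussian tail bounds.
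\end{proof}

\section{Lower bounds for the deficiencies}\label{sec4}

It suffices to treat $\beta\ge d/2$, because a set which is rich for some $\beta<d/2$
contains all potentials in $C_c^\infty(\cO)$ with small $C^{d/2}$-norm.

\subsection{A skewed prior}

Fix a smooth function $\psi$, supported in the open unit ball, with $\int\psi=0$ and
$\int\psi^3\neq0$. Fix a bounded Lipschitz function $\chi$ with $\E\chi(\xi_1)=0$ and
$\E\chi(\xi_1)^3>0$ for $\xi_1\sim N(0,1)$. Let $N=\lceil n^{1/(2\beta+d)}\rceil$, and choose
$K\simeq N^d$ disjoint balls in $\cO$ with radius $1/N$ and centres $x_l$. Our prior is the
law of
\[
V_\xi(x)=\alpha\sum_{l=1}^K\chi(\xi_l)\,\psi(N(x-x_l)),\qquad\xi\sim\pi=N(0,I_K),\qquad\alpha=\lambda N^{-\beta},
\]
where $\lambda>0$ is a small constant. Then $\|V_\xi\|_{C^\beta}\lesssim\lambda$, so these
gradient models lie in $\Theta$. Moreover,
\begin{equation}\label{scales}
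n\alpha^2\simeq\lambda^2K,\qquad\sqrt n\,\alpha^2\simeq\lambda^2n^{-\kappa}.
\end{equation}
Until $\lambda$ is fixed in Lemma \ref{mean}, implicit constants do not depend on it. All
$o(\cdot)$ terms refer to $n\to\infty$ with $\lambda$ fixed, and are uniform in the other
variables.

Write $p_\xi=p_{V_\xi}$ and $\Phi_\xi=\Phi(p_\xi)$, and let $p_0$ be the symmetric transition
density for $V=0$. The functions $V_\xi/\alpha$ are bounded. Since $\int\psi=0$, they tend to
zero weakly in $L^2$, uniformly in $\xi$. Let $p$ be any mixture of the $p_\xi$, and let $v$
be the same mixture of the $V_\xi$. By Lemma \ref{pert} and the equicontinuity of the
functions $p_0(\cdot,y)$,
\begin{equation}\label{first}
p(x,y)=p_0(x,y)(1+v(y))+o(\alpha),\qquad\int v(x)p_0(x,y)\,dx=o(\alpha).
\end{equation}
So the probability density $1+v$ is invariant for $p$ up to $o(\alpha)$, and \eqref{doeblin}
gives $\|\mu_p-1-v\|_1=o(\alpha)$. Consequently, if $Q(x,y)=p_0(x,y)g(y)+o(\alpha^2)$ with
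$\|g\|_\infty\lesssim\alpha^2$, then
\begin{equation}\label{dropmu}
\iint\mu_p(x)Q(x,y)\,dx\,dy=\iint Q(x,y)\,dx\,dy+o(\alpha^3).
\end{equation}

Let $\iota_{\cE}$ be the information density in $\cE_n$: the logarithm of the posterior
density with respect to $\pi$, evaluated at the true $\xi$. Its mean $I_{\cE}$ is the mutual
information between $\xi$ and the data. Define $\iota_{\cG}$ and $I_{\cG}$ in the same way.

\subsection{Expansion of the mutual information}

\begin{lem}\label{mean}
For small $\lambda$ and large $n$, the difference $I_{\cE}-I_{\cG}$ has the sign of
$\int\psi^3$, and $|I_{\cE}-I_{\cG}|\gtrsim n\alpha^3$.
\end{lem}

\begin{proof}
We again replace one observation at a time. Realise $\cG_n$ by $Y_i=\Phi_\xi+\W_i$,
$1\le i\le n$, with independent white noises which are also independent of $\xi$ and the
chain. Put
\[
\cZ_k=\sigma(X_0,\dots,X_{k-1},Y_{k+1},\dots,Y_n).
\]
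The chain rule for mutual information gives
\[
I_{\cE}-I_{\cG}=\sum_{k=1}^n\big(I(\xi;X_k|\cZ_k)-I(\xi;Y_k|\cZ_k)\big)+I(\xi;X_0|Y_1,\dots,Y_n).
\]
Every conditional information here is $O(\alpha^2)$. So the last term and the terms with
$k\le m$ contribute $o(n\alpha^3)$.

Let $k>m$ and $\cZ=\sigma(X_0,\dots,X_{k-m},Y_{k+1},\dots,Y_n)$. Denote the conditional means
of $p_\xi,\Phi_\xi,V_\xi$ given $\cZ$ by $\bar p,\bar\Phi,\bar V$, and those of
$p_\xi,\Phi_\xi$ given $\cZ_k$ by $\hat p,\hat\Phi$. The two posteriors have density
$1+O(m\alpha)$ with respect to each other. Hence
\begin{equation}\label{shift}
\|\hat p-\bar p\|_\infty+\|\hat\Phi-\bar\Phi\|\lesssim m\alpha^2 .
\end{equation}
Put $u=p_\xi/\bar p-1$. Then $\E[u|\cZ]=0$, and $u(x,y)=(V_\xi-\bar V)(y)+o(\alpha)$ by
\eqref{first}.

\emph{1. The chain.} With all kernels evaluated at $(X_{k-1},\cdot)$,
\[
I(\xi;X_k|\cZ_k)=\E\KL(p_\xi,\hat p)=\E\KL(p_\xi,\bar p)-\E\KL(\hat p,\bar p).
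\]
The last term is $O(m^2\alpha^4)=o(\alpha^3)$ by \eqref{shift}. Given $\xi$ and $\cZ$, the
law of $X_{k-1}$ is within $n^{-2}$ of $\mu_{p_\xi}$. Expanding $(1+u)\log(1+u)-u$ and using
\eqref{dropmu}, we obtain
\begin{equation}\label{incE}
I(\xi;X_k|\cZ_k)=\E\iint\bar p\,\Big(\frac{u^2}2-\frac{u^3}6\Big)+o(\alpha^3).
\end{equation}

\emph{2. The Gaussian observation.} The quantity $I(\xi;Y_k|\cZ_k)$ equals
$\frac12\E\|\Phi_\xi-\hat\Phi\|^2$, minus the expected Kullback--Leibler divergence of the
law of $Y_k$ given $\cZ_k$ from the law of $\hat\Phi+\W$. The latter is at most the expected
$\chi^2$-divergence
\[
\E\exp\langle\Phi_{\xi'}-\hat\Phi,\Phi_{\xi''}-\hat\Phi\rangle-1=O(\alpha^4).
\]
Here $\xi',\xi''$ are independent draws from the posterior given $\cZ_k$, so that the inner
product is centred and of size $O(\alpha^2)$. Let $\tilde\xi$ be a conditionally independent
copy of $\xi$ given $\cZ$. By Pythagoras' theorem and \eqref{shift},
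\[
I(\xi;Y_k|\cZ_k)=\tfrac12\E\|\Phi_\xi-\bar\Phi\|^2+o(\alpha^3)=\tfrac14\E\|\Phi_\xi-\Phi_{\tilde\xi}\|^2+o(\alpha^3).
\]
Expand $\Phi$ at the midpoint $p^\circ=(p_\xi+p_{\tilde\xi})/2$. The second order terms
cancel, so Theorem \ref{embed} and \eqref{dropmu} give, with $\tilde u=p_{\tilde\xi}/\bar p-1$,
\[
\|\Phi_\xi-\Phi_{\tilde\xi}\|^2=\|p_\xi-p_{\tilde\xi}\|^2_{p^\circ,\mathrm{LAN}}+O(\alpha^4)
=\iint\bar p\,(u-\tilde u)^2\Big(1-\frac{u+\tilde u}2\Big)+o(\alpha^3).
\]
Given $\cZ$, the functions $u$ and $\tilde u$ are independent, centred and identically
distributed. Therefore
\begin{equation}\label{incG}
I(\xi;Y_k|\cZ_k)=\E\iint\bar p\,\Big(\frac{u^2}2-\frac{u^3}4\Big)+o(\alpha^3).
\end{equation}

\emph{3. The difference.} Subtracting \eqref{incG} from \eqref{incE} leaves
$\frac1{12}\E\int(V_\xi-\bar V)^3+o(\alpha^3)$. By Pinsker's inequality, the independence of
the $\xi_l$, and \eqref{scales},
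\[
\E\|\bar V\|_2^2\lesssim\frac{\alpha^2}K\sum_lI(\xi_l;\cZ)\le\frac{\alpha^2}KI(\xi;\cZ)
\lesssim\frac{n\alpha^4}K\lesssim\lambda^2\alpha^2 .
\]
It follows that
\[
\E\int(V_\xi-\bar V)^3=\alpha^3KN^{-d}\,\E\chi(\xi_1)^3\int\psi^3+O(\lambda\alpha^3).
\]
Now fix $\lambda$ small enough, and sum over $k$.
\end{proof}

\subsection{Concentration of the information densities}

\begin{lem}\label{conc}
Both $\iota_{\cE}-I_{\cE}$ and $\iota_{\cG}-I_{\cG}$ are sub-Gaussian with variance proxy
$Cn\alpha^2$.
\end{lem}

\begin{proof}
Let $e(\xi)=\E[\iota|\xi]$. We show in both experiments that $\iota-e(\xi)$ is sub-Gaussian
with variance proxy $Cn\alpha^2$ given $\xi$, and that
\begin{equation}\label{lip}
|e(\xi)-e(\xi')|\lesssim n\alpha\|V_\xi-V_{\xi'}\|_2 .
\end{equation}
The right side is at most $Cn\alpha^2K^{-1/2}|\xi-\xi'|\lesssim\sqrt n\alpha|\xi-\xi'|$, so
Gaussian concentration for $e(\xi)$ then completes the proof.

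In $\cE_n$, changing one observed state changes every log-likelihood ratio against $V=0$
by $O(\alpha)$. The same is therefore true of $\iota(\xi',X)$, for every $\xi'$. Two copies
of a chain with kernel in $\cP$ can be coupled to meet after a geometric time. So under any
such kernel, $\E[\iota(\xi',X)|X_0,\dots,X_i]$ has oscillation $O(\alpha)$ as a function of
$X_i$. The Azuma--Hoeffding inequality gives the conditional concentration. Next,
\[
e(\xi)-e(\xi')=\KL(P_\xi,P_{\xi'})+(\E_\xi-\E_{\xi'})\,\iota(\xi',X),
\]
where $P_\xi$ is the law of the sample. The first term is $O(n\|V_\xi-V_{\xi'}\|_2^2)$ by
Lemma \ref{pert}. In the second, exchange the initial law and then the kernels one at a
time. The oscillation bound and \eqref{doeblin} show that this term is
$O(n\alpha\|p_\xi-p_{\xi'}\|_1)$. With Lemma \ref{pert}, this proves \eqref{lip}.

In $\cG_n$, we have
\[
\iota=\sqrt n\,\W(\Phi_\xi)-\log\int\exp\Big(\sqrt n\,\W(\Phi_{\tilde\xi})-\frac n2\|\Phi_{\tilde\xi}-\Phi_\xi\|^2\Big)\pi(d\tilde\xi).
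\]
The set of all $\Phi_\xi$ has diameter $O(\alpha)$. So $\iota$ is $C\sqrt n\alpha$-Lipschitz
in $\W$, which gives the conditional concentration. As the first term is centred, we also
get $|e(\xi)-e(\xi')|\lesssim n\alpha\|\Phi_\xi-\Phi_{\xi'}\|$. By Theorem \ref{embed} and
Lemma \ref{pert},
$\|\Phi_\xi-\Phi_{\xi'}\|\lesssim\|p_\xi-p_{\xi'}\|_2\lesssim\|V_\xi-V_{\xi'}\|_2$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{main}}

Choose the sign of $\psi$ so that $I_{\cG}-I_{\cE}\gtrsim n\alpha^3$. Suppose that
$\df(\cE_n,\cG_n)<\eta\le1/2$. Let $(\xi,X)$ have the joint law of parameter and data in
$\cE_n$, and let $Y$ be produced from $X$ by a kernel with error at most $\eta$. We can
construct $Y^*$ such that $(\xi,Y^*)$ has the joint law in $\cG_n$, and the event
$A=\{Y=Y^*\}$ has probability at least $1-\eta$.

For fixed $(X,Y)$, the function
\[
\Lambda(\xi)=(1-\eta)e^{\iota_{\cG}(\xi,Y)}+\eta\,e^{\iota_{\cE}(\xi,X)}
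\]
is a probability density with respect to $\pi$. The true posterior density given $(X,Y)$ is
$e^{\iota_{\cE}(\xi,X)}$. Since Kullback--Leibler divergences are nonnegative,
\[
I_{\cE}\ge\E\log\Lambda(\xi)\ge\E[\iota_{\cG}(\xi,Y^*)1_A]+\E[\iota_{\cE}(\xi,X)1_{A^c}]+\log(1-\eta)+\eta\log\eta .
\]
Rearranging and using Lemma \ref{conc}, we find
\begin{align*}
\mathbb P(A)(I_{\cG}-I_{\cE})&\le\E\big[\big(|\iota_{\cG}(\xi,Y^*)-I_{\cG}|+|\iota_{\cE}(\xi,X)-I_{\cE}|\big)1_{A^c}\big]+C\eta\log(1/\eta)\\
&\lesssim(1+\sqrt n\,\alpha)\,\eta\log(1/\eta).
\end{align*}
As $\sqrt n\,\alpha\to\infty$, this gives
$\eta\log(1/\eta)\gtrsim\sqrt n\,\alpha^2\simeq n^{-\kappa}$. Hence
$\eta\gtrsim n^{-\kappa}/\log n$ if $\beta>d/2$, and $\eta\gtrsim1$ if $\beta=d/2$. For the
other deficiency, replace $\psi$ by $-\psi$ and exchange the roles of the two experiments.
\qed

\section{Estimates for the transition densities}\label{sec5}

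\subsection{Classical bounds and mixed smoothness}

We use two classical results, both with constants uniform over $\Theta_\beta$. First, for
$0<t\le2\Delta$,
\begin{equation}\label{aronson}
0<c(t)\le p_{t,\theta}(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)} .
\end{equation}
This requires only ellipticity and bounds on $a$ and $b$, or on $V$. Indeed, gluing two
copies of $\overline\cO$ along the boundary gives a divergence form operator with bounded
measurable coefficients on a closed manifold. The Gaussian upper bound and the parabolic
Harnack inequality hold there \cite{aronson,sc}, and the latter gives the lower bound
because $\int p_{t,\theta}(x,y)\,dy=1$.

Second, let $\beta>1$ and let $r\in(1,\beta]$ not be an integer. Let $\cL$ be $\cL_\theta$ or
its adjoint $u\mapsto\dv(a\nabla u-bu)$, with the natural boundary condition. The Schauder
estimates \cite{adn,troianiello} state that weak solutions of $\cL u=g$ satisfy
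\begin{equation}\label{schauder}
\|u\|_{C^r}\lesssim\|u\|_\infty+\|g\|_{C^{r-2}},
\end{equation}
where $C^{r-2}$ is replaced by $L^\infty$ if $r<2$.

The semigroups $P_t$ are analytic on $L^2$, uniformly in $\theta$. By \eqref{aronson} and the
factorisation $\partial_t^kP_t=P_{t/3}(\cL_\theta^kP_{t/3})P_{t/3}$, each $\partial_t^kp_{t,\theta}$
is therefore uniformly bounded for $t$ in compact subsets of $(0,2\Delta]$.

In a gradient model, $p_t(x,y)=q_t(x,y)e^{V(y)}$ with a symmetric kernel $q_t$. If
$\beta\ge d/2$ and $\|V\|_{C^\beta}\le B$, then for the same $t$ and each $k$,
\begin{equation}\label{C32}
\sup_y\|\partial_t^kq_t(\cdot,y)\|_{C^{3/2}}\lesssim1 .
\end{equation}
To see this, note that $u=\partial_t^kq_t(\cdot,y)$ and $\cL u$ are bounded. For $d=1$ and
$\cO=(0,1)$, use $u'(x)=e^{-V(x)}\int_0^xe^V\cL u$. For $d\ge2$ the drift $\nabla V$ is
bounded, and the $W^{2,r}$-estimates for the Neumann Laplacian apply for all $1<r<\infty$.

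Let $C^\beta(\cO;C^\beta)$ be the space of functions $f$ on $\cO^2$ for which
$x\mapsto f(x,\cdot)$ is of class $C^\beta$ with values in the Banach space $C^\beta$.

\begin{lem}\label{mixed}
If $\beta>d/2$ is not an integer, then $p_\theta$, $\nu_\theta$ and $\log p_\theta$ are
bounded in $C^\beta(\cO;C^\beta)$, uniformly over $\Theta_\beta$.
\end{lem}

\begin{proof}
Put $t=\Delta/2$. We first show that $p_t(\cdot,z)$ and $p_t(z,\cdot)$ are bounded in
$C^\beta$, uniformly in $z$. If $\beta<1$, then $d=1$ and this follows from \eqref{C32}. If
$\beta>1$, the bounded functions $u_k=\partial_t^kp_t(\cdot,z)$ satisfy
$\cL_\theta u_k=u_{k+1}$, and the claim follows by iterating \eqref{schauder}. The adjoint
equation handles $p_t(z,\cdot)$.

It follows that $x\mapsto p_t(x,\cdot)$ is of class $C^\beta$ with values in $L^\infty$, and
that $g\mapsto\int g(z)p_t(z,\cdot)\,dz$ is a bounded linear map from $L^\infty$ to $C^\beta$.
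By the Chapman--Kolmogorov equation, their composition is $x\mapsto p_\theta(x,\cdot)$. This
proves the claim for $p_\theta$. It follows for $\nu_\theta$ because
$\mu_\theta=\int\mu_\theta(x)p_\theta(x,\cdot)\,dx$ is bounded in $C^\beta$.

Finally, the logarithm is a smooth map on the strictly positive elements of the algebra
$C^\beta$. Its $l$-th derivative at $g$ is
$(u_1,\dots,u_l)\mapsto(-1)^{l-1}(l-1)!\,g^{-l}u_1\cdots u_l$. These derivatives are bounded
on the convex set $\{g\ge2\varepsilon,\ \|g\|_{C^\beta}\le C\}$, and the chain rule gives the
claim for $\log p_\theta$.
\end{proof}

\subsection{Sparse tensor approximation}

\begin{lem}\label{cross}
There are $R>1$ and finite rank orthogonal projections $\Pi_j$ in $L^2(\cO^2)$, with
mutually orthogonal ranges, such that the following holds.
\begin{enumerate}
\item $\sum_{i\le j}\Pi_i(\zeta,\zeta)\lesssim(1+j)R^{jd}$ for all $\zeta$.
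\item Every $f\in C^\beta(\cO;C^\beta)$ equals $\sum_j\Pi_jf$ pointwise, and
\[
\|\Pi_jf\|_\infty\lesssim(1+j)\min\big(\|f\|_\infty,\ R^{-j\beta}\|f\|_{C^\beta(\cO;C^\beta)}\big).
\]
\item On the range of $\sum_{j\le J}\Pi_j$, the supremum norm is at most a constant times the
maximum over a fixed set of $O(R^{2Jd})$ points.
\end{enumerate}
\end{lem}

\begin{proof}
For some $R>1$, there are nested finite Borel partitions of $\cO$, indexed by $i\ge0$, whose
cells at level $i$ have diameter at most $CR^{-i}$ and contain a Euclidean ball of radius
$cR^{-i}$. This follows from the construction of dyadic cubes in doubling metric spaces
\cite[Theorem 2.2]{hk} and the smoothness of $\partial\cO$.

Let $E_i$ be the orthogonal projection in $L^2(\cO)$ onto the functions which are polynomials
of degree less than $\beta$ on each cell of level $i$, and let $E_{-1}=0$. Equivalence of
norms on polynomials, rescaled to each cell, gives $E_i(x,x)\lesssim R^{id}$ and
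$\|E_ig\|_\infty\lesssim\|g\|_\infty$. Taylor's formula then gives
$\|g-E_ig\|_\infty\lesssim R^{-i\beta}\|g\|_{C^\beta}$. Define
\[
\Pi_j=\sum_{i+i'=j}(E_i-E_{i-1})\otimes(E_{i'}-E_{i'-1}).
\]
Part 1 and the bound by $\|f\|_\infty$ are immediate.

For each $y$, the functional $g\mapsto(E_{i'}-E_{i'-1})g(y)$ has norm $O(R^{-i'\beta})$ on
$C^\beta$. Applying it to $f(x,\cdot)$ gives a function of $x$ with $C^\beta$-norm
$O(R^{-i'\beta}\|f\|_{C^\beta(\cO;C^\beta)})$. Applying $E_i-E_{i-1}$ to that function gains
the factor $R^{-i\beta}$, which proves the other bound. The double series thus converges
absolutely and uniformly. Its sum is $f$, because $(E_i\otimes E_i)f\to f$.

For part 3, note that the functions concerned are polynomials of bounded degree on each
product of two cells of level $J$, and use equivalence of norms again.
\end{proof}

\subsection{Dependence on the potential}

The last lemma is a counterpart of the perturbation result in \cite[Theorem 1]{wang}. We
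need it in norms which involve no derivative of $V$.

\begin{lem}\label{pert}
Let $\beta\ge d/2$, and let all potentials below have $C^\beta$-norm at most $B$.
\begin{enumerate}
\item $\|p_V-p_{\tilde V}\|_r\lesssim\|V-\tilde V\|_r$ for $r\in\{2,\infty\}$.
\item Suppose that $\|V_n\|_\infty\lesssim\alpha_n\to0$ and $V_n/\alpha_n\to0$ weakly in $L^2$.
Then, uniformly in $x$ and $y$, $p_{V_n}(x,y)=p_0(x,y)(1+V_n(y))+o(\alpha_n)$.
\item The map $V\mapsto p_V$ is differentiable from $L^\infty$ to $L^2(\cO^2)$, and
$\|p_{\tilde V}-p_V-\dot p_V[\tilde V-V]\|_2\lesssim\|\tilde V-V\|_\infty^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $q,\tilde q$ be the symmetric kernels for $V,\tilde V$, and put $w=e^V-e^{\tilde V}$. Fix
$x,y$, and let $f_s=q_{\Delta-s}(x,\cdot)$ and $g_s=\tilde q_s(y,\cdot)$. They are weak
solutions of
\[
e^V\partial_sf_s=-\dv(e^V\nabla f_s),\qquad e^{\tilde V}\partial_sg_s=\dv(e^{\tilde V}\nabla g_s).
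\]
Differentiate $\int e^{\tilde V}f_sg_s$ on $(0,\Delta/2]$ and $\int e^Vf_sg_s$ on
$[\Delta/2,\Delta)$. Their limits at the outer endpoints are $q_\Delta(x,y)$ and
$\tilde q_\Delta(x,y)$ respectively, so that
\begin{equation}\label{duhamel}
\begin{split}
(\tilde q_\Delta-q_\Delta)(x,y)=\int wf_{\Delta/2}\,g_{\Delta/2}
&+\int_0^{\Delta/2}\!\!\int w\,(\nabla f_s\cdot\nabla g_s-g_s\partial_sf_s)\,ds\\
&+\int_{\Delta/2}^\Delta\int w\,(\nabla f_s\cdot\nabla g_s+f_s\partial_sg_s)\,ds .
\end{split}
\end{equation}

1. The first term of \eqref{duhamel} is $O(\|w\|_1)$. By symmetry, it remains to treat the
second. There $\nabla f_s$ and $\partial_sf_s$ are bounded, by \eqref{C32}. The spectral
theorem shows that, as functions of $y$, the integrals $\int Fg_s$ and $\int F\cdot\nabla g_s$
have $L^2$-norms at most $C\|F\|_2$ and $Cs^{-1/2}\|F\|_2$. Hence
$\|\tilde q_\Delta-q_\Delta\|_2\lesssim\|w\|_2$.

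For $r=\infty$ we use the entropy $\mathcal H(s)=\int e^{\tilde V}g_s\log g_s$, as in
\cite{nash58}. By \eqref{aronson}, $|\mathcal H(s)|\lesssim1+|\log s|$. By the Cauchy--Schwarz
inequality,
\[
-\mathcal H'(s)=\int e^{\tilde V}|\nabla g_s|^2/g_s\gtrsim\|\nabla g_s\|_1^2 .
\]
Thus $\int_{\tau/2}^\tau\|\nabla g_s\|_1ds\lesssim\sqrt{\tau(1+|\log\tau|)}$. Summing
dyadically, we get
\begin{equation}\label{ent}
\int_0^\tau\big(\|g_s\|_1+\|\nabla g_s\|_1\big)ds\lesssim\tau^{1/4},\qquad0<\tau\le\Delta/2 .
\end{equation}
So $\|\tilde q_\Delta-q_\Delta\|_\infty\lesssim\|w\|_\infty$. Since
$p_V(x,y)=q_\Delta(x,y)e^{V(y)}$, part 1 follows.

2. Take $V=V_n$ and $\tilde V=0$. Then $w/\alpha_n$ is bounded and tends weakly to zero. By
\eqref{ent}, the times within $\tau$ of $0$ or $\Delta$ contribute $O(\alpha_n\tau^{1/4})$ to
\eqref{duhamel}. In the rest of \eqref{duhamel}, $w$ is integrated against functions which,
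for fixed $\tau$, are bounded in $C^{1/2}$ by \eqref{C32}. These form a relatively compact
subset of $L^2$, so their contribution is $o(\alpha_n)$. As $\tau$ is arbitrary,
$q_\Delta=p_0+o(\alpha_n)$ uniformly. Multiplying by $e^{V_n(y)}$ proves part 2.

3. Let $H\in L^\infty$ be complex valued, with $|e^H-1|\le1/4$. For $|\arg z|\le2\pi/3$,
\[
\Big|\int e^{V+H}\big(z|u|^2+|\nabla u|^2\big)\Big|\ge\frac14\int e^V\big(|z||u|^2+|\nabla u|^2\big),\qquad u\in H^1(\cO).
\]
By the Lax--Milgram theorem, for such $z$ with $|z|\ge1$, the resolvent of
$e^{-V-H}\dv(e^{V+H}\nabla\,\cdot)$ is holomorphic in $H$ and uniformly bounded from $L^2$ to
$H^1(\cO)$. By the Dunford integral, the same holds for the semigroup at time $\Delta/(d+1)$.
The embedding $H^1(\cO)\subset L^2$ belongs to the Schatten class of order $d+1$. Hence
$P_\Delta=P_{\Delta/(d+1)}^{d+1}$ is a bounded holomorphic function of $H$ with values in the
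Hilbert--Schmidt operators. The Hilbert--Schmidt norm is the $L^2(\cO^2)$-norm of the kernel,
so Cauchy's estimates prove part 3.
\end{proof}

\end{document}
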